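# The Margin Perceptron with Unlearning under Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case expected number of updates of the Margin Perceptron with Unlearning (MPU) when patterns are drawn uniformly with replacement and each draw triggers at most one update. Let the patterns have norm at most $R$ and margin at least $\gamma$, and let the gap between the two thresholds be $3R^2$. The known bound for relative accuracy $\epsilon$ is of order $\epsilon^{-2}R^2/\gamma^2$. For $\epsilon$ and $\gamma/R$ below absolute constants, we prove that the worst case over training sets of any size and dimension is of order

$$\frac{R^2}{\gamma^2}\min\Big\{\epsilon^{-2},\ \epsilon^{-3/2}\sqrt{\ln (R/(\epsilon\gamma))}\Big\}.$$

Randomness is essential for this improvement, since in cyclic order the old bound is attained, up to a constant, in three dimensions.

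## 1. Introduction

Perceptron-like algorithms approximate the maximum margin hyperplane by examining one pattern at a time. Since Novikoff (1962) their cost has been measured by the number of updates, with bounds that involve neither the number of patterns nor the dimension. For relative accuracy $\epsilon$, the guarantees of ALMA (Gentile, 2001) and aggressive ROMMA (Li & Long, 2002) are of order $\epsilon^{-2}R^2/\gamma^2$. A dependence close to $\epsilon^{-1}$ is possible if every step uses the worst classified pattern (Gärtner & Jaggi, 2009), or if the margin is known beforehand (Panagiotakopoulos & Tsampouka, 2011).

The MPU algorithm of Panagiotakopoulos & Tsampouka (2010) adds a pattern to the weight vector when their inner product is small, and subtracts a previously added pattern when it is large. Its analysis leaves a wide gap. The difference between the numbers of learning and unlearning steps is only $O(\epsilon^{-1}R^2/\gamma^2)$, whereas their sum is bounded by $O(\epsilon^{-2}R^2/\gamma^2)$. Almost all of the latter bound is thus reserved for steps which cancel each other. We ask how much cancellation can occur when the patterns are presented at random. The answer matches neither estimate: the exponent is $3/2$, and it comes with the square root of a logarithm which cannot be removed.

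The MPU algorithm is a coordinate ascent method for the dual problem, related to that of Hsieh et al. (2008). The usual analyses of randomised coordinate methods (Nesterov, 2012; Shalev-Shwartz & Zhang, 2013) count all presentations of patterns. For the hard margin problem such a count necessarily grows with the size of the training set. Sun & Ye (2021) separate cyclic from random order, and Gladin & Ibodova (2026) give instance-dependent rates for cyclic order on SVM duals. Both concern the convergence rate of exact coordinate minimisation. None of these results bounds the number of cancelling steps independently of the size of the training set. We obtain such a bound by comparing the progress made during a time window with the progress predicted at its start, and averaging over all time scales.

Our lower bounds borrow two familiar geometric facts. The first is that approximating a ball within $\epsilon$ takes tangent planes at angular distance about $\sqrt\epsilon$ (Dudley, 1974). The same scale appears in approximate regularisation paths (Mairal & Yu, 2012). The second is that projections onto slowly rotating lines lose very little length (see, e.g., Evron et al., 2022).

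Section 2 recalls the algorithm and collects elementary facts. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2. The Algorithm and Its Dual Objective

Let $y_1,\dots,y_N$ be the patterns multiplied by their labels, with $\|y_k\|\le R$. Repeated patterns are allowed. Each index $k$ has an integer counter $\alpha_k$, initially zero, and the weight vector is $a=\sum_k\alpha_ky_k$. The parameters are a threshold $b$, a gap $\delta$ (written $\delta b$ in the original paper) and a cap $I$, which is a positive integer or $\infty$. When $y_k$ is presented,

- $\alpha_k$ increases by one (learning) if $a\cdot y_k\le b$ and $\alpha_k<I$;
- $\alpha_k$ decreases by one (unlearning) if $a\cdot y_k\ge b+\delta$ and $\alpha_k>0$.

We call $k$ *active* if one of these conditions holds. The algorithm has converged when no index is active, and $t_{\rm c}$ is the total number of updates. Throughout we assume

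$$2R^2\le\delta< b,\qquad\text{and we put}\qquad \epsilon=\delta/b,\quad B=b+\delta/2 .$$

This covers the value $\delta=3R^2$ used in the original experiments. For $I=\infty$ and separable data, the final margin exceeds $(1+\epsilon)^{-1}$ times the maximum. For $I<\infty$, the 1-norm soft margin objective with penalty $I/b$ is minimised to relative accuracy $2\epsilon/(1-\epsilon)$ (Panagiotakopoulos & Tsampouka, 2010, Theorems 1 and 2).

By *random sampling* we mean that the presented indices are independent and uniform on $\{1,\dots,N\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

Consider the dual objective and its partial derivatives

$$D(\alpha)=B\sum_k\alpha_k-\tfrac12\|a\|^2,\qquad g_k=B-a\cdot y_k .$$

Set $v_k=|g_k|-\delta/2\ge0$ if $k$ is active and $v_k=0$ otherwise, and let $V=\sum_kv_k$. An update of index $k$ increases $D$ by

$$|g_k|-\tfrac12\|y_k\|^2\ \ge\ v_k+\delta/4. \tag{1}$$

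For every real vector $\alpha'$ with $0\le\alpha'_k\le I$, concavity gives

$$D(\alpha')-D(\alpha)\le\sum_kg_k(\alpha'_k-\alpha_k)\le\sum_kv_k|\alpha'_k-\alpha_k|+\frac\delta2\|\alpha'-\alpha\|_1. \tag{2}$$

The second inequality holds because any index with $g_k(\alpha'_k-\alpha_k)>0$ and $|g_k|\ge\delta/2$ is active.

Suppose now that the margin is at least $\gamma$, i.e. some unit vector $u$ satisfies $u\cdot y_k\ge\gamma$ for all $k$. Define

$$S=b/\gamma^2,$$

and note that $S\ge b/R^2\ge2/\epsilon$. Since $D\ge0$ during the run and $\|a\|\ge\gamma\sum_k\alpha_k$, we always have

$$\|a\|\le\frac{2B}{\gamma},\qquad\sum_k\alpha_k\le\frac{2B}{\gamma^2}\le3S,\qquad D\le\frac{B^2}{2\gamma^2}\le\frac98\,bS. \tag{3}$$

With (1), this gives for any order of presentation

$$t_{\rm c}\le\bar t\equiv\frac{9S}{2\epsilon}. \tag{4}$$

Up to a constant factor, (4) is the bound of Theorem 1 of the original paper.

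We realise random sampling in continuous time $s$. Every index has an independent Poisson clock of rate one and is presented when its clock rings. This does not change the distribution of $t_{\rm c}$. Let $U(s)$ be the expected number of updates up to time $s$, and let $\Phi(s)=\int_0^s\mathbb EV(s')\,ds'$. By (1),

$$\frac{d}{ds}\,\mathbb ED(\alpha(s))\ \ge\ \Phi'(s)+\frac\delta4U'(s). \tag{5}$$

## 3. Theoretical Analysis

We begin with the hard margin problem.

**Theorem 1** *Let $I=\infty$ and $2R^2\le\delta<b$. On every training set with norms at most $R$ and margin at least $\gamma$, the MPU algorithm with random sampling satisfies*

$$\mathbb E\,t_{\rm c}\le C\,S\min\Big\{\frac1\epsilon,\ \sqrt{\frac{\ln S}{\epsilon}}\Big\}. \tag{6}$$

**Proof** If $\epsilon\ln S>1$ the claim follows from (4). Otherwise put $\lambda=\sqrt{\epsilon\ln S}\le1$ and

$$\Lambda(s)=\mathbb E\|\alpha((1+\lambda)s)-\alpha(s)\|_1 .$$

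During the window $(s,(1+\lambda)s]$ a counter changes by at most the number of rings of its clock. That number has mean $\lambda s$ and is independent of $\alpha(s)$. By (2), the expected increase of $D$ in the window is therefore at most $\lambda s\Phi'(s)+\frac\delta2\Lambda(s)$. Comparing with (5) we get

$$\frac\delta4\big[U((1+\lambda)s)-U(s)\big]+\Phi((1+\lambda)s)-\Phi(s)\ \le\ \lambda s\,\Phi'(s)+\frac\delta2\Lambda(s). \tag{7}$$

For a bounded, continuous, non-decreasing function $F$ with $F(0)=0$, exchanging the order of integration gives Frullani's identity

$$\int_0^\infty\big[F((1+\lambda)s)-F(s)\big]\frac{ds}s=F(\infty)\ln(1+\lambda). \tag{8}$$

We have $U(\infty)=\mathbb Et_{\rm c}$, and $\Phi(\infty)\le\frac98bS$ by (3) and (5). Integrating (7) against $ds/s$ we obtain

$$\frac\delta4\ln(1+\lambda)\,\mathbb Et_{\rm c}\le\big(\lambda-\ln(1+\lambda)\big)\Phi(\infty)+\frac\delta2\int_0^\infty\Lambda(s)\frac{ds}s. \tag{9}$$

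The coefficient of $\Phi(\infty)$ is of second order in $\lambda$, which is the source of the improvement.

It remains to bound the integral. At most $3S$ counters are positive at any time, so unlearning occurs at rate at most $3S$. The number of updates equals $\sum_k\alpha_k$ plus twice the number of unlearning steps, whence $U(2)\le15S$. Also $\Lambda(s)\le U((1+\lambda)s)-U(s)$. Applying (8) to $F(s)=U(\min\{s,2\})$ shows that the range $s\le1$ contributes at most $15S$.

Before convergence updates occur at rate at least one, so the expected time of convergence is at most $\bar t$. Markov's inequality and (3) give $\Lambda(s)\le6S\min\{1,\bar t/s\}$. The range $s\ge1$ thus contributes at most $6S(1+\ln\bar t)$. As $S\ge2$ and $\bar t\le9S^2/4$, the whole integral is at most $CS\ln S$.

Finally, we use $\ln(1+\lambda)\ge\lambda/2$ and $\lambda-\ln(1+\lambda)\le\lambda^2/2$ in (9) to get

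$$\mathbb Et_{\rm c}\le C\Big(\frac{\lambda S}\epsilon+\frac{S\ln S}\lambda\Big),$$

which is (6). □

**Remark 1** For $\delta=3R^2$ we have $S=3R^2/(\epsilon\gamma^2)$, and (6) becomes the expression in the abstract. No change to the update rule and no knowledge of $\gamma$ are needed.

For the soft margin problem the original bound is $NI(2b+\delta)/(\delta-R^2)$, which is of order $NI/\epsilon$. Here the standard argument for randomised coordinate methods already removes almost all of the factor $1/\epsilon$.

**Theorem 2** *Let $I<\infty$ and $2R^2\le\delta<b$. On every training set with norms at most $R$, the MPU algorithm with random sampling satisfies*

$$\mathbb E\,t_{\rm c}\le NI\big(6+\ln(\epsilon^{-1}+\tfrac12)\big).$$

**Proof** Let $D^\star\le BNI$ be the maximum of $D$ on $[0,I]^N$, and put $X(s)=D^\star-\mathbb ED(\alpha(s))$. By (2), $X\le I\,\mathbb EV+\delta NI/2$. Hence (5) gives $X'\le-(X-\delta NI/2)/I$, and at time $T=I\ln(B/\delta)$ we have $X(T)\le\frac32\delta NI$. The expected number of updates is at most $NT$ before $T$ and, by (1), at most $4X(T)/\delta\le6NI$ afterwards. □

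**Remark 2** Theorem 2 is optimal up to its logarithm. On $N/2$ copies each of $y$ and $-y$, convergence requires every counter to equal $I$.

## 4. Worst-Case Training Sets

We now show that Theorem 1 is optimal, including the logarithm. We shall use the fact that a run is unchanged if the patterns are multiplied by a positive number and $b,\delta$ by its square. This operation preserves $S$ and $\epsilon$.

**Theorem 3** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $I=\infty$, $\gamma\le R/11$, $\delta\ge2R^2$ and $\epsilon\le\epsilon_0$. Then there is a training set of dimension $O(\ln S)$, with norms at most $R$ and margin at least $\gamma$, on which the MPU algorithm with random sampling satisfies*

$$\mathbb E\,t_{\rm c}\ge c\,S\min\Big\{\frac1\epsilon,\ \sqrt{\frac{\ln S}{\epsilon}}\Big\}.$$

The training set has two kinds of patterns. Very frequent *wall* patterns hold a projection of the weight vector near the surface of a ball. Rare *driver* patterns drag it along that surface. Whenever it advances by an angle of order $\sqrt\epsilon$, the wall patterns supporting it must be replaced, at a cost of order $S$. The drivers have geometrically decreasing multiplicities and therefore act one after another. With $n$ of them the path has length of order $\sqrt n$, and there is room for $n$ of order $\ln S$.

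**Proof** Rescale so that $\gamma=1/11$. Then $R\ge1$, $\delta\ge2$, $\epsilon\ge2/B$, and $B$ is within constant factors of $S$. Let $\eta\le1/2$ be the reciprocal of a large integer, an absolute constant fixed below. Let $n$ be the largest even integer with

$$n\le\min\Big\{\frac\eta\epsilon,\ \frac{\ln B}{16\ln(1/\eta)}\Big\}. \tag{10}$$

We choose $\epsilon_0$ after $\eta$, so that $n\ge2$ and $B$ is as large as required.

*The training set.* Let $f,e_0,\dots,e_n$ be orthonormal, let $E$ be the span of $e_0,\dots,e_n$, and let $K$ be the unit ball of $E$ centred at $z=4e_0$. Put $q=1-1/(48n)$ and

$$\nu_0=e_0,\qquad\nu_j=q\nu_{j-1}+\sqrt{1-q^2}\,e_j\quad(1\le j\le n).$$

Then $\nu_i\cdot\nu_j=q^{|i-j|}\ge47/48$.

Let $\mathcal N$ be a $\sqrt\epsilon$-net of the cap $\{\nu\in E:\|\nu\|=1,\ \nu\cdot e_0\ge\frac12\}$ which lies in the cap, contains $\nu_0,\dots,\nu_n$, and has at most $(3/\sqrt\epsilon)^{n+1}+n+1$ elements. For each $\nu\in\mathcal N$ we include $M=\lceil B^4\rceil$ copies of the wall pattern

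$$y_\nu=\nu/h_\nu,\qquad h_\nu=z\cdot\nu-1\in[1,3].$$

For $0\le j\le n$ define

$$x_j=z-3\nu_j,\qquad a^j=10f+z-\nu_j,\qquad H_j=(10f+x_j)\cdot a^j .$$

Direct calculation gives $\|x_j\|^2=25-24q^j\le\frac32$, $\ \|a^j\|^2=117-8q^j\le110$ and $H_j=119-16q^j\in[103,104]$. We include $L_j=\eta^{-4(n-j)}$ copies of the driver

$$y^j=(10f+x_j)/H_j .$$

All patterns have norm at most $1$. By (10) there are at most $2B^{1/4}$ driver copies in total, and $N\le\exp(C\ln^2B)$.

We have $(10f+x_i)\cdot(a^j-a^i)=4(q^i-q^j)-3(1-q^{|i-j|})$. This is non-negative for $i\le j$, and at least $-7(i-j)(1-q)$ for $i>j$. Therefore

$$a^j\cdot y^i\ge1-\frac{\max\{i-j,0\}}n,\qquad a^j\cdot y_\nu=\frac{z\cdot\nu-\nu_j\cdot\nu}{h_\nu}\ge1, \tag{11}$$

with equality for $i=j$ and for $\nu=\nu_j$, respectively. Taking $j=n$ shows that the margin is at least $1/\sqrt{110}>\gamma$. By (3), we always have $\|a\|\le22B$ and $\sum_k\alpha_k\le242B$.

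*Step 1: the weight vector visits the points $Ba^j$.* Observe that $a^j=H_jy^j+2h_{\nu_j}y_{\nu_j}$. Let the real vector $\alpha^j$ spread the mass $BH_j$ evenly over the copies of $y^j$, and the mass $2Bh_{\nu_j}$ evenly over the copies of $y_{\nu_j}$. Its entries are at most $T_j\equiv104B/L_j$, and $T_j\ge B^{3/4}$. The equality cases of (11) give

$$D_j\equiv D(\alpha^j)=\tfrac12B^2\|a^j\|^2\le55B^2,\qquad D_j-D_{j-1}\le B^2/n .$$

Put $X_j(s)=(D_j-\mathbb ED(\alpha(s)))/B^2$ and let $s\ge T_j$. The probability that some clock has rung more than $2s$ times by time $s$ is at most $Ne^{-s/3}\le\epsilon$. Outside that event, (2) gives $D_j-D\le2sV+C\delta B$. On that event, $D_j-D\le55B^2$. Hence

$$X_j(s)\le2s\,\mathbb EV(s)/B^2+C_1\epsilon,$$

where $C_1$ does not depend on $\eta$. By (5), the function $\sqrt s\,(X_j(s)-C_1\epsilon)$ is non-increasing for $s\ge T_j$.

Define the times $s_j=\eta^{-2}T_j$, so that $s_{j-1}\le T_j$. Since $D$ never decreases,

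$$X_0(s_0)\le C_1\epsilon+55\eta,\qquad X_j(s_j)\le C_1\epsilon+\eta\big(X_{j-1}(s_{j-1})+1/n\big).$$

It follows that $X_j(s_j)\le2C_1\epsilon+2\eta/n+55\eta^{j+1}$.

Let $m_i$ be the sum of the counters of the copies of $y^i$. Expanding the square and using (11),

$$\tfrac12\|a-Ba^j\|^2=D_j-D(\alpha)+B\sum_k\alpha_k(1-a^j\cdot y_k)\le D_j-D(\alpha)+\frac Bn\sum_{i>j}(i-j)m_i .$$

Moreover, $\mathbb E\,m_i(s_j)\le L_is_j=104B\eta^{4(i-j)-2}$. Using $\epsilon\le\eta/n$ and $\eta^{n/2}\le2/n$, we conclude that

$$\mathbb E\|a(s_j)/B-a^j\|^2\le C_2\,\eta/n\qquad(n/2\le j\le n),$$

where $C_2$ does not depend on $\eta$. We now fix $\eta\le10^{-7}$ with $2500\,C_2\eta\le1/8$. For each such $j$, Markov's inequality shows that with probability at least $7/8$

$$\|a(s_j)/B-a^j\|\le\frac1{50\sqrt n}. \tag{12}$$

*Step 2: the walls keep up with the drivers.* For a wall index $k$ with normal $\nu(k)$ define the weight $\mu_k=\alpha_k/(Bh_{\nu(k)})$. Write $a/B=10\mu f+w$ with $w=x+J\in E$, where

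$$\mu=\sum_i\frac{m_i}{BH_i},\qquad x=\sum_i\frac{m_i}{BH_i}x_i,\qquad J=\sum_k\mu_k\nu(k).$$

Learning $y^i$ requires $100\mu+x_i\cdot w<H_i$. As $|x_i\cdot w|\le\frac54\cdot22$, this forces $\mu<1.32$. Hence $\mu\le3/2$ and $\|x\|\le2$ at all times. We may therefore write

$$z-x=\ell\omega,$$

where $2\le\ell\le6$ and $\omega$ is a unit vector in the cap. The point of $K$ nearest to $x$ is $z-\omega$.

The part of $D/B^2$ which involves the wall counters is $W=(z-x)\cdot J-\sum_k\mu_k-\frac12\|J\|^2$. Set $G=\frac12(\ell-1)^2-W$. Since $w-(z-\omega)=J-(\ell-1)\omega$, completing the square gives

$$2G=\|w-(z-\omega)\|^2+\sum_k\mu_k\|\nu(k)-\omega\|^2. \tag{13}$$

In particular $0\le G\le C$. We claim that, with probability at least $3/4$,

$$\sqrt{2G(s)}\le26\sqrt\epsilon\qquad\text{for all }s\in[s_0,s_n]. \tag{14}$$

Consider first a driver update, which moves $x$ by at most $1/B$. With the wall counters fixed, $G=\frac12\operatorname{dist}(x,K)^2+x\cdot J+\text{const}$. The gradient of this function of $x$ is 1-Lipschitz and equals $w-(z-\omega)$, whose norm is at most $\sqrt{2G}$. So the update increases $G$ by at most $\sqrt{2G}/B+1/(2B^2)$. Equivalently, it increases $\sqrt{2G}$ by at most $1/B$.

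An update of a wall index $k$ decreases $G$ by at least $v_k/B^2$, by (1). Suppose that no wall counter exceeds $1$, and pick $\nu\in\mathcal N$ within $\sqrt\epsilon$ of $\omega$. Let $\alpha'$ agree with $\alpha$ on the drivers, spread the mass $Bh_\nu(\ell-1)\le15B$ evenly over the copies of $y_\nu$, and vanish on the other walls. Then $G(\alpha')\le15\epsilon$ by (13), and (2) yields

$$B^{-2}\sum_{\text{walls}}v_k\ \ge\ G-15\epsilon-\frac{257\,\delta}{2B}\ \ge\ G-144\epsilon .$$

If in addition $G\ge300\epsilon$, then $G\ge1/B$, and the expected rate of change of $G$ is at most

$$-\frac G2+2B^{1/4}\Big(\frac{\sqrt{2G}}B+\frac1{2B^2}\Big)\le-\frac G4. \tag{15}$$

Cover $[0,s_n]$ by at most $CB$ consecutive intervals of length $B^{1/8}$. Each of the following three events has probability tending to zero as $B\to\infty$.

1. *Some wall counter reaches 2.* Given the past and the wall pattern being learned, the copy used is uniform among its $M$ copies. At most $242B$ counters are positive and there are at most $\bar t\le CB^2$ updates. The probability is thus at most $CB^3/M$.
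2. *The first event does not occur, but $G>300\epsilon$ throughout one of the intervals.* Start the process $e^{s/4}G(s)$ at the beginning of an interval, and stop it when $G\le300\epsilon$ or a wall counter exceeds $1$. By (15) it is a non-negative supermartingale. The probability is thus at most $C\epsilon^{-1}\exp(-B^{1/8}/4)$ per interval.
3. *The driver clocks ring more than $\sqrt B$ times in one of the intervals.* This count is Poisson with mean at most $2B^{3/8}$. The probability is thus at most $e^{-\sqrt B}$ per interval.

Suppose that none of them occurs, and let $s\in[s_0,s_n]$. The interval preceding that of $s$ contains a time at which $G\le300\epsilon$, and at most $2\sqrt B$ driver updates have taken place since. Hence $\sqrt{2G(s)}\le\sqrt{600\epsilon}+2/\sqrt B\le26\sqrt\epsilon$, which proves the claim.

*Step 3: counting the updates.* Fix $j$ with $n/2<j\le n$. With probability at least $1/2$, (14) holds and (12) holds for both $j-1$ and $j$. Assume this, and put $r=52\sqrt\epsilon$.

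Recall that $n\epsilon\le10^{-7}$. By (12), (13) and (14), for $i=j-1,j$,

$$\|\omega(s_i)-\nu_i\|\le\frac1{50\sqrt n}+26\sqrt\epsilon\le\frac1{25\sqrt n}.$$

Since $\|\nu_j-\nu_{j-1}\|=1/\sqrt{24n}$, the distance of $\omega(s)$ from $\omega(s_{j-1})$ reaches $1/(10\sqrt n)$ by time $s_j$. Projection onto $K$ is 1-Lipschitz, so the jumps of this distance are at most $1/B\le r$. For every positive integer $p\le1/(40r\sqrt n)$ there is therefore a time in $(s_{j-1},s_j]$ at which the distance lies in $[4pr,4pr+r]$.

At that time the total wall weight is at least $\|J\|\ge\ell-1-26\sqrt\epsilon\ge1/2$. By (13) and (14), the normals farther than $r$ from $\omega$ carry weight at most $1/4$. So weight at least $1/4$ lies on the shell

$$\{\nu:\ (4p-1)r\le\|\nu-\omega(s_{j-1})\|\le(4p+2)r\}.$$

At time $s_{j-1}$ this shell carried weight at most $1/36$, again by (13) and (14). A learning step adds weight at most $1/B$, and different shells are disjoint. The number of updates in $(s_{j-1},s_j]$ is thus at least

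$$\frac B5\Big\lfloor\frac1{40r\sqrt n}\Big\rfloor\ge\frac{cB}{\sqrt{n\epsilon}},$$

where we used $40r\sqrt n\le1$. Summing over the $n/2$ values of $j$ gives $\mathbb Et_{\rm c}\ge cB\sqrt{n/\epsilon}$. By (10), $n\ge c\min\{1/\epsilon,\ln S\}$, and the theorem follows. □

**Remark 3** The training set has $\exp(O(\ln^2S))$ patterns. The proof also works with $n=2$. Thus the lower bound $cS/\sqrt\epsilon$, and with it the exponent $3/2$, already holds in four dimensions with a number of patterns polynomial in $S$.

Finally, we verify that Theorem 1 fails for cyclic presentation, which is the order used in the pseudocode of the original paper.

**Theorem 4** *Let $I=\infty$, $\gamma\le R/2$, $\delta\ge2R^2$, and let $\epsilon$ be below a suitable absolute constant. There is a list of $O(S)$ patterns in $\mathbb R^3$, with norms at most $R$ and margin at least $\gamma$, on which the cyclic MPU algorithm makes at least $cS/\epsilon$ updates.*

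**Proof** Since $S\ge2/\epsilon$ is large, we can choose $\rho$ with $3\gamma^2\le\rho^2\le4\gamma^2$ such that $b/\rho^2=7m$ for an integer $m$. Rescale so that $\rho=1$. Then $R\ge1$, $\delta\ge2$ and $b=7m\in[S/4,S/3]$.

Put $n=4m$ and $\theta=\pi/n$. Let $u$ be a unit vector and let $x_i=(\cos i\theta,\sin i\theta)$ in the plane orthogonal to $u$. Define the unit vectors

$$p_i=(u+x_i)/\sqrt2 .$$

Then $p_{i+n}=p_{i-n}$ is orthogonal to $p_i$, and $p_i+p_{i+n}=\sqrt2\,u$. The list consists of the groups $\{p_i,p_{i+n}\}$ for $i=0,\dots,n-1$, with $m$ further copies of $p_n$ in group $0$. Its margin is at least $1/\sqrt2\ge\gamma$. By *round* $i\ge0$ we mean the presentation of group $i\bmod n$ in pass $\lfloor i/n\rfloor$.

Every pattern presented in rounds $0,\dots,i_0$, where $i_0=6m$, is learned. Indeed, by induction the inner products tested up to round $n$ are at most $n+2m\le b$. For $n<i\le i_0$ they equal $i+m\pm m\cos i\theta$, which is at most $i+m+m\theta(i_0-i)\le b$.

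With $a$ the weight vector after round $i$, define

$$P_i=a\cdot p_i,\qquad Q_i=a\cdot p_{i+n},\qquad d_i=a\cdot(p_i-p_{i+1}).$$

Then $P_{i_0}=Q_{i_0}=b+1$ and $d_{i_0}=m\sin\theta\in(0.7,0.8)$. Round $i$ starts with the inner products $P_{i-1}-d_{i-1}$ and $Q_{i-1}+d_{i-1}$, and it changes the planar part of $a$ by a multiple of $x_i$. Using $x_{i+1}+x_{i-1}=2\cos\theta\,x_i$ we find

$$d_{i-1}-d_i=\sin^2(\theta/2)\,\big[(Q_{i-1}-P_{i-1}+2d_{i-1})+(Q_i-P_i)\big]. \tag{16}$$

We prove by induction on $i>i_0$ that, as long as $d_{i_0},\dots,d_{i-1}\ge1/2$,

$$b<P_i\le b+1\le Q_i\le b+\delta+1\qquad\text{and}\qquad d_i\le d_{i-1}. \tag{17}$$

Since $P_{i-1}-d_{i-1}\in(b-1,b+1)$, the pattern $p_i$ is not unlearned and is learned at most once, and $P_i\in(b,b+1]$. The pattern $p_{i+n}$ is not learned, and any unlearning leaves its inner product at least $b+\delta-1\ge b+1$. Hence $Q_i\ge b+1$, and (16) gives $d_i\le d_{i-1}$.

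For the upper bound on $Q_i$, let $i'$ be the last index in $[i_0,i]$ with $Q_{i'}<b+\delta$. Let $\chi_j$ be $1$ if $p_j$ is learned in round $j$, and $0$ otherwise. Throughout each round $j\in(i',i]$ the inner product with $p_{j+n}=p_{j-n}$ is at least $b+\delta$. If $\chi_{j-n}=1$, a copy of this pattern has a positive counter and is therefore unlearned. Thus

$$Q_i\le Q_{i'}+\sum_{j=i'+1}^i(d_{j-1}-\chi_{j-n}).$$

Now $\chi_j=1$ for $j\le i_0$, while $\chi_j=d_{j-1}+P_j-P_{j-1}$ for $j>i_0$. The sequence $d_j$ is non-increasing and below $1$, and the differences of the $P_j$ telescope. So the sum is at most $1$, which proves (17).

By (16) and (17), $d_{i-1}-d_i\le\frac14\theta^2(2\delta+4)\le\theta^2\delta$. Hence $d_i$ stays at least $1/2$ for $\lfloor1/(5\theta^2\delta)\rfloor\ge cb^2/\delta$ rounds. The number of learning steps in these rounds is $\sum\chi_j\ge\sum d_{j-1}-1\ge cS/\epsilon$. □

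**Remark 4** In Theorems 3 and 4 the largest norm can be made exactly $R$ by appending one pattern of norm $R$ in a new orthogonal direction. This does not affect the updates of the other patterns. It increases the inverse squared margin by $R^{-2}$, which in both constructions leaves the margin at least $\gamma$.

## 5. Conclusions

For a gap $\delta=3R^2$ and small $\epsilon$ and $\gamma/R$, we have determined up to constants the worst-case number of updates of the hard margin MPU algorithm under two orders of presentation. In cyclic order the original bound cannot be improved. Under random sampling its factor $\epsilon^{-2}$ can be replaced in expectation by $\epsilon^{-3/2}\sqrt{\ln(R/(\epsilon\gamma))}$ whenever the latter is smaller, and by nothing of lower order. In particular, at fixed accuracy the worst-case benefit of random sampling disappears as the margin tends to zero.

These results count updates rather than inner products, and they assume at most one update per presentation. They do not cover a fresh random permutation in each pass, or the multiple updates and active sets of the original implementation.
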